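# Least squares k-bits binary quantization in the expected time of a sort

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaled binary quantization replaces a vector of $N$ weights or activations by a sum of $k$ scaled sign vectors. Pouransari, Tu and Tuzel computed the least squares solution for $k=2$ in $O(N\log N)$ time, and used a greedy approximation for larger $k$. We give an algorithm that returns the exact solution for every fixed $k$ and every input. When the entries are independent samples from a piecewise smooth law, such as a Gaussian, Laplace or clipped law, it takes one sort and $O(N)$ further operations in expectation. The population optimum need not be unique or nondegenerate. If the density has only $r$ derivatives, the cost after sorting is $O(N+N^{k/(2r+4)+\eta})$ for every $\eta>0$. A reduction from Clique shows that the problem is W[1]-hard in the worst case. It also shows that the order $k/(r+2)$ of the exponent is optimal if finding $\ell$-cliques requires time $n^{\Omega(\ell)}$.

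## 1 Introduction

Inference with a neural network becomes much cheaper when its inner products reduce to bitwise operations. This is possible if each weight or activation vector $x\in\mathbb R^N$ is approximated by a linear combination of $k$ sign vectors. The best such approximation solves

$$\mathrm{OPT}=\min\{\|x-Sv\|_2^2:\ S\in\{-1,1\}^{N\times k},\ v\in\mathbb R^k\}.\tag{1}$$

Four lines of work bear on this problem.

**Heuristics for several scales.** One can fit the residual greedily [1, 2], or alternate between the signs and the scales [3, 4]. These methods apply to every $k$, but do not guarantee a global optimum.

**Exact methods for one or two scales.** The case $k=1$ has a closed form [5]. Pouransari, Tu and Tuzel [1] solve $k=2$ in $O(N\log N)$ time. A prescribed codebook with one free scale can also be fitted exactly [6], even in linear time if a floor operation is available [7]. These methods search along a single parameter.

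**Exact methods for clustering.** An unconstrained scalar codebook can be optimized by dynamic programming [8]. This does not solve (1), where $2^k$ levels are tied to $k$ parameters. Enumerating the cells of an arrangement, as in [9], does solve (1), but takes roughly $N^k$ steps. We know of no earlier exact method with a near-linear guarantee for any $k\ge3$, even on Gaussian inputs.

**Branch and bound on random inputs.** Our algorithm is a best-first search. Bounding such a search by counting near-optimal cells is a known strategy [10], carried out for Brownian motion in [11]. Higher-order models are a known remedy for the accumulation of cells around a minimum [12]. Our task is to count near-optimal cells for (1), whose expected objective can be flat in many directions.

The solution in [1] rests on the optimum being *foldable*: with $v_1\ge\dots\ge v_k\ge0$, each sign is the sign of the current residual. This already fails for three bits. The vector $(1,3,5,9)$ is represented exactly only by the scales $(4,3,2)$, and folding with these scales does not reproduce the entry $1$.

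### 1.1 Main contributions

- We give a deterministic algorithm that solves (1) for every $k$ and every input. For $k=2$ it recovers the worst-case bound of [1] (Section 3).
- Our main result is that for every fixed $k$ it runs in expected time $O(N\log N)$ on samples from sufficiently smooth laws. Only the initial sort is superlinear (Section 4).
- We give a reduction from Clique which indicates that both an input assumption and our dependence on smoothness are needed (Section 5).

Throughout, $k\ge2$ and a smoothness order $r\ge0$ are fixed integers, and constants may depend on them. Unless stated otherwise, time counts arithmetic operations and comparisons of real numbers. The proofs are in the appendices.

## 2 Scaled binary quantization as a search over scales

Assume $x\neq0$, and let $y_1\le\dots\le y_N$ be the sorted values $|x_j|$. The scales $v$ generate the symmetric codebook $\mathcal C(v)=\{\langle s,v\rangle:s\in\{-1,1\}^k\}$. Hence $\mathrm{OPT}=\min_vF(v)$, where

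$$F(v)=\sum_j\operatorname{dist}(y_j,\mathcal C(v))^2 .$$

Let $K=2^{k-1}$. A **pattern** $\sigma=(s^1,\dots,s^K)$ is an ordered list containing one sign vector from each pair $\pm s$. Its levels, gaps and thresholds are the linear functions

$$c_i=\langle s^i,v\rangle,\qquad \gamma_i=c_{i+1}-c_i,\qquad t_i=(c_i+c_{i+1})/2 .$$

The cones $D_\sigma=\{v:0\le c_1\le\dots\le c_K\}$ cover $\mathbb R^k$. On $D_\sigma$ the thresholds are nondecreasing and $0\le\gamma_i\le2t_i$. Since $(y-c_{i+1})^2-(y-c_i)^2=-2\gamma_i(y-t_i)$, for $v\in D_\sigma$ we get

$$F(v)=\sum_j(y_j-c_1)^2-2\sum_{i<K}\gamma_i\Phi(t_i),\qquad \Phi(t)=\sum_j(y_j-t)_+ .\tag{2}$$

Apart from two moments, the data therefore enter only through the univariate function $\Phi$.

## 3 Least squares k-bits algorithm

### 3.1 Polynomial models

Cut $[0,y_N)$ at the data values into intervals closed on the left, and make these the leaves of a balanced binary tree. Each node is the union of its leaves. We add $[y_N,\infty)$ as a second root, which is also a leaf.

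Every node $I$ stores a polynomial $P_I$ and an error bound $e_I$. On a leaf $\Phi$ is affine, and we take $P_I=\Phi$ and $e_I=0$. On an internal node, $P_I$ is the polynomial of degree at most $r+1$ that interpolates $\Phi$ at $r+2$ equally spaced points including the endpoints, and

$$e_I=\max_{J\text{ child of }I}\big(e_J+\|P_I-P_J\|_J\big).$$

Here $\|\cdot\|_J$ is the sum of the absolute coefficients after rescaling $J$ to the unit interval.

For an interval $W$, let $\operatorname{ap}(W)$ be the least uniform error on $W$ of an approximation to $\Phi$ by a polynomial of degree at most $r+1$.

**Lemma 1.** *After sorting, the tree can be built in $O(N)$ time. We have $|\Phi-P_I|\le e_I$ on $I$ and $e_I=O(\log N)\operatorname{ap}(I)$. The bounds $e_I$ do not increase from parent to child, and vanish only at leaves.*

### 3.2 The search

A **box** $B=(\sigma;I_1,\dots,I_{K-1})$ consists of a pattern and one node for each threshold. Its region is

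$$R_B=\{v\in D_\sigma:t_i(v)\in I_i\text{ for all }i\}.$$

Let $F_B$ be the polynomial obtained from (2) by replacing each $\Phi(t_i)$ with $P_{I_i}(t_i)$. Define

$$e(B)=\max_ie_{I_i},\qquad \operatorname{lb}(B)=\inf_{R_B}F_B-4Ky_N\,e(B).$$

The statements "$R_B\ne\emptyset$" and "$\operatorname{lb}(B)\le\operatorname{lb}(B')$" are first-order formulas of bounded size in the stored numbers. By the Tarski–Seidenberg theorem [13], each is equivalent to a fixed Boolean combination of polynomial inequalities in those numbers. Both can therefore be tested in constant time.

**Algorithm 1: least squares $k$-bits binary quantization.**

1. Sort the magnitudes and build the tree.
2. Put every box with nonempty region whose nodes are all roots in a priority queue ordered by $\operatorname{lb}$.
3. Remove a box $B$ with least $\operatorname{lb}(B)$. If $e(B)>0$, *split* it: choose a position $i$ with $e_{I_i}=e(B)$, replace $I_i$ by each of its two children, and insert the resulting boxes with nonempty region. Repeat this step until a box with $e(B)=0$ is removed.
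4. For that box, let row $j$ of $S$ be $\operatorname{sign}(x_j)\,s^{1+\#\{i:\,|x_j|>\inf I_i\}}$, where $\operatorname{sign}(0)=1$. Return $S$ and a least squares solution $v$ of $Sv\simeq x$.

Flipping and permuting the columns of $S$ gives $v_1\ge\dots\ge v_k\ge0$ if desired.

**Theorem 1.** *Algorithm 1 solves (1) on every input. Its worst-case time is $O(N^k\log^2N)$, and $O(N\log N)$ when $k=2$.*

The proofs are in Appendix A. The worst-case exponent $k$ is the one that arrangement enumeration already gives. The gain comes in the next section.

## 4 Running time on random inputs

As in [1], we view the entries as realizations of a random variable $\mathrm x$. We assume that they are independent.

We call the law of $\mathrm x$ **$r$-regular** if all its moments are finite and finitely many breakpoints, including $0$, cut $[0,\infty)$ into open pieces of two kinds:

- On an *empty* piece, $|\mathrm x|$ has no mass.
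- On a *full* piece, $|\mathrm x|$ has a positive $C^r$ density $q$, and $q$, $1/q$ and $q^{(r)}$ are bounded on bounded subsets.

At least one piece must be full. Atoms at the breakpoints are allowed. Gaussian mixtures and Laplace, logistic and uniform laws are $r$-regular for all $r$. So are their nonconstant images under ReLU, PReLU, clipping and affine normalization.

A **bounded family** is a set of $r$-regular laws with the same pieces, a common bounded support, and common bounds on $q$, $1/q$ and $q^{(r)}$.

**Theorem 2.** *Let the entries of $x$ be i.i.d. with an $r$-regular law. For every $\eta>0$, the expected time of Algorithm 1 after sorting is*

$$O\big(N+N^{\frac{k}{2r+4}+\eta}\big).$$

*In particular, it is $O(N)$ when $r\ge\lfloor k/2\rfloor-1$. The constant depends on $\eta$ and on the law, and is uniform over any bounded family. The same bounds hold if the entries are first truncated to $\lceil3\log_2N\rceil$ binary places.*

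Three bits thus need no derivative of the density, and five bits need one. The algorithm is not told the law, and its correctness does not depend on it.

**Discussion.** A direct analysis would assume that the expected error grows quadratically away from finitely many minimizers. Smoothness does not imply this: the construction in Appendix E, without its graph terms, has a whole sphere of minimizers.

We use the sampling noise instead. Suppose that some $v$ is within $\sqrt N w^{3/2}$ of optimal. Moving about $\sqrt{Nw}$ entries near its thresholds forces the best nearby quantizer to have almost the same thresholds. This modification is no larger than a typical fluctuation of the sample. So a cell is not much more likely to be nearly optimal than to be adjacent to the optimum, and only $O(1)$ cells can be adjacent to the optimum at once. Appendices B–D make this precise.

## 5 Limits on faster algorithms

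**Theorem 3.**

*(a) Deciding whether $\mathrm{OPT}$ is at most a given rational number, for a rational input $x$, is W[1]-hard with parameter $k$.*

*(b) Let $k\ge8$, $r\ge0$ and $\ell=\lfloor k/2\rfloor-2$. There is a bounded family of $r$-regular laws with the following property. Suppose an algorithm solves (1) on samples truncated as in Theorem 2 with $O(N^b)$ expected bit operations, uniformly over the family, where $b\ge1$. Then $\ell$-Clique on $n$ vertices has a bounded-error algorithm with time $n^{6(r+2)b}\operatorname{polylog}n$.*

The proof is in Appendix E. By (a), the worst-case bound of [1] does not extend to $C(k)N^{O(1)}$, with $C$ computable, unless FPT = W[1].

On the inputs in (b), the numbers used by Algorithm 1 have $\operatorname{polylog}N$ bits, so Theorem 2 also bounds bit operations up to logarithmic factors. Hence, if $\ell$-Clique requires randomized time $n^{\Omega(\ell)}$, the best exponent over bounded families is

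$$\Theta\Big(1+\frac{k}{r+2}\Big),$$

with absolute implied constants. We assume hardness of Clique directly and make no use of the Exponential Time Hypothesis, which was recently refuted (see [14]).

## 6 Conclusion

For smooth input laws and any fixed number of bits, exact least squares binary quantization costs one sort plus linear expected work. The worst case is W[1]-hard, and the smoothness of the law governs the transition between the two regimes.

The results are asymptotic in $N$. The constants grow rapidly with $k$, because of the number of patterns and the use of quantifier elimination, and we report no experiments. A practical implementation and the exact constant in the exponent remain open.

## Appendix A. Correctness and worst-case time

**Proof of Lemma 1.** Suffix sums give $\Phi$ on every leaf. Evaluating $\Phi$ in the closure of a node costs one descent from that node. The heights of all nodes sum to $O(N)$, which gives the time bound.

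The norm $\|\cdot\|_J$ dominates the uniform norm on $J$, so $|\Phi-P_I|\le e_I$ follows by induction. Monotonicity is immediate from the definition.

In fixed degree these two norms are equivalent, and interpolation at equally spaced points is within a constant factor of the best approximation. Every parent–child step below $I$ therefore contributes $O(\operatorname{ap}(I))$ to $e_I$, and a path has $O(\log N)$ steps. Finally, $\Phi$ has a kink inside each internal node, so $e_I>0$ there. ∎

**Proof of Theorem 1.** If $e_{I_i}>0$, then $\gamma_i\le2t_i\le2y_N$ on $R_B$. Hence $|F-F_B|\le4Ky_Ne(B)$ on $R_B$, and

$$\operatorname{lb}(B)\le\inf_{R_B}F\le\operatorname{lb}(B)+8Ky_Ne(B).\tag{3}$$

The regions in the queue cover $\mathbb R^k$ before each removal, so every removed box has $\operatorname{lb}(B)\le\mathrm{OPT}$. The last box thus satisfies $\inf_{R_B}F=\mathrm{OPT}$. Its nodes are leaves, so throughout $R_B$ the condition $|x_j|>t_i$ is equivalent to $|x_j|>\inf I_i$. Consequently $\|x-Sv\|^2=F(v)$ on $R_B$, and step 4 attains $\mathrm{OPT}$.

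To bound the time, imagine splitting until only boxes of leaves remain. The resulting forest has depth $O(\log N)$. For each pattern, its terminal regions are disjoint nonempty unions of faces of an arrangement of $O(N)$ hyperplanes in $\mathbb R^k$. Such an arrangement has $O(N^k)$ faces. So there are $O(N^k\log N)$ boxes, each costing $O(\log N)$ in the queue. For $k=2$ a box has one node, and there are $O(N)$ boxes. ∎

We record two properties of every box $B$ that the algorithm splits.

**(P1)** By (3), $R_B$ contains a *witness* $v$ with $F(v)\le\mathrm{OPT}+9Ky_Ne(B)$.

**(P2)** Each node of $B$ is a root or a child of a node $I$ with $e_I\ge e(B)$. Indeed, $I$ had the largest error in the ancestor box in which it was replaced.

No box is generated twice, since the two outcomes of a split have disjoint regions.

## Appendix B. Localization

Here we confine near-optimal scales to finitely many small sets on which the relevant gaps are positive. The first step follows the consistency argument for $k$-means [15].

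Let $f(v)=\mathbb E\operatorname{dist}(|\mathrm x|,\mathcal C(v))^2$, with infimum $f^*$ and set of minimizers $V^*$. Let $\Omega$ be the closure of the union of the full pieces.

**Lemma 2.** *The set $V^*$ is nonempty and compact. For each open $\mathcal O\supset V^*$ there is $\beta>0$ such that, with probability $1-O(N^{-k})$, we have $\mathrm{OPT}\le N(f^*+\beta)$ and $F(v)\ge\mathrm{OPT}+\beta N$ for all $v\notin\mathcal O$.*

**Proof.** We claim that any sequence $v_n$ with

$$\limsup_n\ \mathbb E\min\{\operatorname{dist}(|\mathrm x|,\mathcal C(v_n))^2,\,n\}\le f^*$$

has a subsequence converging to a point of $V^*$.

Pass to a subsequence on which every $\langle s,v_n\rangle$ converges in $[-\infty,\infty]$. Let $\mathcal S$ be the set of sign vectors with finite limits, and $\mathcal C$ the set of these limits. Fatou's lemma gives $\mathbb E\operatorname{dist}(|\mathrm x|,\mathcal C)^2\le f^*$, so $\mathcal S$ is nonempty. The projections of $v_n$ onto the span of $\mathcal S$ converge to some $\bar v$.

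Suppose a sign vector $s$ lies outside this span. Add to $\bar v$ a vector orthogonal to $\mathcal S$, chosen so that the level of $s$ becomes a point of a full piece outside $\mathcal C$. All levels in $\mathcal C$ are kept, so the error drops strictly below $f^*$, which is impossible. Thus $\mathcal S$ spans $\mathbb R^k$ and $v_n\to\bar v\in V^*$.

The claim shows that $V^*$ is nonempty and compact. It also gives $T,\beta>0$ such that

$$\mathbb E\min\{\operatorname{dist}(|\mathrm x|,\mathcal C(v))^2,\,T\}\ge f^*+3\beta\qquad\text{for all }v\notin\mathcal O .$$

The integrand has total variation at most $2^{k+1}T$. By the Dvoretzky–Kiefer–Wolfowitz inequality [16], the empirical and true distribution functions differ somewhere by more than $u$ with probability at most $2e^{-2Nu^2}$. So $F\ge N(f^*+2\beta)$ outside $\mathcal O$, except with exponentially small probability.

For a fixed $v^0\in V^*$, Markov's inequality for the $2k$-th central moment gives $F(v^0)\le N(f^*+\beta)$ with probability $1-O(N^{-k})$. ∎

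**Lemma 3.** *If $v^0\in V^*\cap D_\sigma$ and $t_i(v^0)\in\Omega$, then $\gamma_i(v^0)>0$.*

**Proof.** Otherwise $c_i=c_{i+1}=c\in\Omega$ at $v^0$. Take an open interval $W$ in a full piece, with endpoint $c$, on which $c$ is a nearest level. Consider two nearest-level assignments $s(y)$ that agree outside $W$ and use $s^i$ and $s^{i+1}$, respectively, on $W$.

Both quadratics $\mathbb E(|\mathrm x|-\langle s(|\mathrm x|),v\rangle)^2$ are at least $f(v)$ and equal $f^*$ at $v^0$. So both have zero gradient there. Subtracting gives

$$(s^i-s^{i+1})\,\mathbb E\big[(|\mathrm x|-c)\mathbf 1_{|\mathrm x|\in W}\big]=0,$$

although neither factor is zero. ∎

**Charts.** Fix $v^0\in V^*$. For a pattern with $v^0\in D_\sigma$, put $g_i=\gamma_i(v^0)$, and call $i$ *live* if $t_i(v^0)\in\Omega$. By Lemma 3 there is $g\in(0,1]$ with $g_i\ge g$ for all live indices of all these patterns. At $v^0$, a live threshold is at distance at least $g/2$ from every other threshold.

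Choose a closed ball $U$ around $v^0$ that meets only cones containing $v^0$. Make it so small that, for each of these patterns and all $v,v'\in U$, no threshold with a non-live index lies in $\Omega$, and

$$|\gamma_i(v)-g_i|\le\frac g{8K},\qquad |t_i(v)-t_{i'}(v')|\ge\frac g4\qquad(i\text{ live},\ i'\ne i).\tag{4}$$

The interiors of finitely many such balls cover $V^*$, and we let $\mathcal O$ be their union. The nonempty sets $U\cap D_\sigma$, each with its pattern, are the **charts**. Fix $R\ge1$ larger than all breakpoints and all levels on the charts.

**Uniformity.** A bounded family is relatively compact in Kolmogorov distance, because its atoms have fixed locations and its continuous parts have uniformly Lipschitz distribution functions. Every limit law has the same pieces, with a density bounded above and below on the full ones. Lemmas 2 and 3 apply to it, since their proofs use no continuity of $q$.

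With bounded support, both estimates at the end of the proof of Lemma 2 follow from closeness in Kolmogorov distance alone. The charts of one law therefore serve all nearby laws, and finitely many systems of charts serve the whole family. All other constants below depend only on the charts, the pieces and the common bounds.

## Appendix C. Few cells are nearly optimal

This appendix contains the main estimate. The general device of comparing a sample with a statistically similar perturbation of itself is familiar from lower bounds on fluctuations [17].

Fix a chart $X=U\cap D_\sigma$ and a scale $w$. Cover $[0,R]$ by closed **tiles** as follows. The part of each empty piece in $[0,R]$ gives one tile. The part of each full piece is cut into tiles of length $w$ and at most one shorter tile.

A **signature** is a tuple of tiles $\tau=(J_1,\dots,J_{K-1})$ such that some $v\in X$ has $t_i(v)\in J_i$ for all $i$. It is **competitive** if this $v$ can be chosen with

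$$F(v)\le\min_XF+\sqrt N\,w^{3/2}.$$

**Lemma 4.** *There is $w_0\in(0,1]$ such that for each $\eta\in(0,1)$, uniformly for $N^{\eta-1}\le w\le w_0$, the expected number of competitive signatures is $O(N^\eta)$.*

**Proof.** We may assume that $N$ is large. Put $M=12R/g$ and $h=Mw$, and take $w_0$ so small that $3h<g/4$.

Call a tile *interior* if it has length $w$ and its center $a$ satisfies that $[a-2h,a+2h]$ lies in a full piece and in $(0,R)$. Only $O(1)$ tiles are not interior.

Fix a signature $\tau$. Let $A$ be the set of indices whose tiles are interior, and let $a_i$ be the centers of these tiles. The indices in $A$ are live. By (4), their tiles are disjoint and

$$|t_{i'}(v)-a_i|>2h\qquad(v\in X,\ i\in A,\ i'\ne i).\tag{5}$$

Let $\mathcal G_\tau$ be the set of samples for which every minimizer of $F$ on $X$ satisfies $|t_i-a_i|<2h$ for all $i\in A$. A given sample belongs to only $O(1)$ of these sets. Indeed, once one minimizer is fixed, each $J_i$ must be non-interior or one of $O(M)$ tiles near its $i$-th threshold. Hence

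$$\sum_\tau\mathbb P(\mathcal G_\tau)=O(1).\tag{6}$$

*Step 1: modify the sample.* Put

$$\theta=(Nw)^{-1/2},\qquad \mu=N\theta w=\sqrt{Nw},\qquad H=\mu h/2 .$$

Independently for each entry whose magnitude $y$ lies in some $J_i$ with $i\in A$, move that magnitude with probability $\theta/q(y)$, to $y+h$ or $y-h$ with equal chances. This is a valid probability because $\theta\le N^{-\eta/2}$. Tildes refer to the modified sample.

A move changes $(y-t)_+$ by $(h-|y-t|)_+/2$ on average. Therefore

$$\mathbb E[\tilde\Phi(t)-\Phi(t)]=\sum_{i\in A}\varphi(t-a_i),\qquad \varphi(u)=\frac{N\theta}2\int_{-w/2}^{w/2}(h-|y-u|)_+\,dy .$$

We have $0\le\varphi\le H$. Moreover, $\varphi(u)\ge H(1-1/M)$ for $|u|\le w/2$, and $\varphi(u)=0$ for $|u|\ge2h$.

Let $Z(t)$ be $\tilde\Phi(t)-\Phi(t)$ minus its mean. We claim that for some constant $c>0$, with probability $1-O(e^{-c\mu})$,

$$\sup_t|Z(t)|\le H/M.\tag{7}$$

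For fixed $t$, $Z(t)$ is a sum of independent centered terms bounded by $2h$, with total variance at most $K\mu h^2$. Bernstein's inequality gives $|Z(t)|\le H/(2M)$ except with probability $O(e^{-c\mu})$. Except with probability of the same order, at most $2K\mu$ entries move, and then $Z$ is $3K\mu$-Lipschitz. Also, $Z$ is constant on each component of the complement of the windows $[a_i-2h,a_i+2h]$. A union bound over a net of spacing $h/(12KM)$ in these windows, which has $O(1)$ points, proves (7).

*Step 2: a competitive signature becomes optimal.* Assume (7). Use (2), (5), the identity $\Phi(0)=\sum_jy_j$, and the bound $c_1+\sum_i\gamma_i=c_K\le R$. For $v\in X$ they give

$$\Big|\tilde F(v)-F(v)-\sum_j(\tilde y_j^2-y_j^2)+G(v)\Big|\le\frac{2RH}M=\frac{gH}6,$$

where $G(v)=2\sum_{i\in A}\gamma_i(v)\,\varphi(t_i(v)-a_i)$.

If $v\in X$ has signature $\tau$, then (4) gives

$$G(v)\ge2H\sum_{i\in A}g_i-\frac{gH}4-\frac{gH}6 .$$

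If $v'\in X$ has $|t_i(v')-a_i|\ge2h$ for some $i\in A$, then that term of $G$ vanishes, and

$$G(v')\le2H\sum_{i\in A}g_i-2gH+\frac{gH}4 .$$

Combining the last three displays,

$$\tilde F(v')-\tilde F(v)\ge F(v')-F(v)+gH,\qquad gH=6R\sqrt N\,w^{3/2}.$$

If $\tau$ is competitive, we can choose $v$ so that the right side is positive for every such $v'$. No such $v'$ then minimizes $\tilde F$ on $X$. Thus

$$\mathbb P(\tau\text{ is competitive})\le\mathbb P(\text{the modified sample is in }\mathcal G_\tau)+O(e^{-c\mu}).\tag{8}$$

*Step 3: undo the modification.* Before sorting, the modified magnitudes are i.i.d. Their density is $q-\theta$ on $J_i$ and $q+\theta/2$ on $J_i\pm h$, for $i\in A$. Elsewhere their law is unchanged. The likelihood ratio $\lambda$ of one entry thus has mean $1$, equals $1+O(\theta)$ on a set of probability $O(w)$, and equals $1$ elsewhere.

For the fixed exponent $\kappa=K/\eta$, Taylor expansion gives

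$$\mathbb E\lambda^\kappa=1+O(\theta^2w)=1+O(1/N).$$

So the likelihood ratio of the whole sample has bounded $\kappa$-th moment. By Hölder's inequality, the probability on the right of (8) is $O(\mathbb P(\mathcal G_\tau)^{1-1/\kappa})$.

There are $O(N^K)$ signatures. A second use of Hölder's inequality, together with (6), gives

$$\sum_\tau\mathbb P(\mathcal G_\tau)^{1-1/\kappa}=O(N^{K/\kappa})=O(N^\eta).$$

The error terms in (8) sum to $o(1)$, since $\mu\ge N^{\eta/2}$. ∎

## Appendix D. Expected running time

We now prove Theorem 2. Put $L=N^\eta$ with $0<\eta<1/10$, and let $N$ be large. Consider the event that all of the following hold.

1. $y_N\le L$.
2. The conclusion of Lemma 2 holds for $\mathcal O$.
3. Every interval $W\subset[0,R+1]$ inside a full piece contains $N\int_Wq$ entries, up to an error of $L(\sqrt{N|W|}+1)$.

This event has probability $1-O(N^{-k})$. Item 1 follows from the moment assumption. For item 3, apply Bernstein's inequality to the $O(N^2)$ intervals whose endpoints are multiples of $1/N$ or ends of the range considered, and sandwich the other intervals between these.

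By Theorem 1, the complementary event contributes $O(\log^2N)$ to the expected time. It remains to count the boxes split on the event itself. Property (P2) gives the following rule.

**Counting rule.** Suppose that each of the intervals $W_1,\dots,W_{K-1}$ meets at most $\nu$ nodes with $e_I>\varepsilon$. Then at most $(2\nu+2)^K$ split boxes of a given pattern have $e(B)>\varepsilon$ and a witness with $t_i\in W_i$ for all $i$.

**Large errors: $e(B)>N/L^3$.** If a bounded node $I$ has $n_I$ entries in its interior, then $\operatorname{ap}(I)\le y_Nn_I$, and so $e_I\le L^2n_I$. Hence at most $L^5$ nodes at each depth have $e_I>N/L^3$. The counting rule with $W_i=[0,\infty)$ gives $L^{O(1)}$ boxes.

**Witnesses of the other boxes.** By (P1), these witnesses are within $9KN/L^2<\beta N$ of optimal. So each lies in a chart with the pattern of its box.

Divide the boxes into a bottom class $e(B)\le1/N$ and $O(\log N)$ classes $\varepsilon<e(B)\le2\varepsilon$, where $\varepsilon=1/N,2/N,4/N,\dots$. For the bottom class set $\varepsilon=1/N$. In every class the witnesses satisfy

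$$F(v)\le\mathrm{OPT}+18KL\varepsilon\le\mathrm{OPT}+L^2\varepsilon .$$

Take

$$w=\min\{w_0,\ (L^2\varepsilon)^{2/3}N^{-1/3}\}\ge L/N .$$

If $w<w_0$, every witness has a competitive signature at scale $w$. If $w=w_0$, there are only $O(1)$ signatures. By Lemma 4, the witnesses of a class are covered by a random set of signatures of expected size $O(L)$. We now count the boxes for one signature.

**The bottom class.** Here $w=L^{4/3}/N$. By item 3, each tile contains $O(L^2)$ distinct data values, so it meets $O(L^2\log N)$ nodes. The counting rule, with threshold $0$, gives $L^{O(1)}$ boxes.

**The remaining classes.** Put

$$\rho=L^4N^{1/(2r+4)},\qquad \delta=w/\rho .$$

Let $W=[a,a']$ have length at most $\delta$ and lie in a tile of a full piece. On $W$, the function $\Phi(t)$ differs by an affine function from

$$\int_a^t\#\{j:a<y_j<u\}\,du .$$

Replace the count by $N\int_a^uq$ using item 3, and apply Taylor's theorem to the resulting double integral. Since $1/N\le w\le1$ and $\sqrt Nw^{3/2}\le L^2\varepsilon$, we obtain

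$$\operatorname{ap}(W)\le O(N\delta^{r+2})+L\delta(\sqrt{N\delta}+1)=O\big(\sqrt Nw^{3/2}/L^3\big)=O(\varepsilon/L).$$

If $W$ is instead the tile of an empty piece, then $\operatorname{ap}(W)=0$.

In both cases Lemma 1 shows that every node contained in $W$ has $e_I\le\varepsilon$. At each depth, at most two nodes meet $W$ without being contained in it. So the counting rule applies to these intervals with $\nu=O(\log N)$.

Within one signature, consider the vector of those thresholds whose tiles belong to full pieces. It ranges over a set of diameter $O(w)$ in a linear space of dimension at most $k$. This set is covered by $O(\rho^k)$ coordinate cubes of side $\delta$. Intersect the sides of each cube with the tiles, and use whole tiles for the other thresholds. The counting rule gives $O(\rho^k\log^KN)$ boxes.

**Total.** Summing over charts, classes and signatures, the expected number of splits on our event is at most $N^{k/(2r+4)}L^{O(1)}$. The exponent of $L$ depends only on $k$, and each split costs $O(\log N)$. Building the tree and step 4 cost $O(N)$. Decreasing $\eta$ proves the stated bound. If $r\ge\lfloor k/2\rfloor-1$, then $k<2r+4$, so the bound is $O(N)$. Uniformity follows from the last two paragraphs of Appendix B.

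**Truncated inputs.** Keep the event and the competitive signatures of the untruncated sample. Truncation does not increase $y_N$. It changes $\Phi$, and hence each $\operatorname{ap}(W)$, by at most $N^{-2}$. It changes $\sqrt{F(v)}$ by at most $N^{-5/2}$ for every $v$.

Since $\mathrm{OPT}=O(N)$, the witness inequalities used above change by $O(N^{-2})$. These errors are negligible compared with $\varepsilon/L$. A tile of the bottom class still contains $O(L^2)$ distinct values. The same count therefore applies. ∎

## Appendix E. Reduction from Clique

We prove Theorem 3 by mapping a graph on $\{1,\dots,n\}$ to a law on $[0,2^k]$ and a rational number $f_0$ such that

$$f^*\le f_0\ \text{ if there is an $\ell$-clique},\qquad f^*\ge f_0+\Omega(n^{-3(r+2)})\ \text{ otherwise}.\tag{9}$$

Notation other than $f$ and $f^*$ is local to this appendix. We choose small rational constants $\kappa$ and then $\alpha$, depending only on $k$ and $r$. Constants in bounds such as $O(\alpha)$ and $O(\kappa)$ depend on neither.

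**Coordinates.** Let $v^0=(2^{k-1},\dots,2,1)$, and write $v=v^0+(u,a)$ with $u\in\mathbb R^{k-1}$. Let $m$ range over the vectors in $\{-1,1\}^{k-1}$ with $m_1=1$, and write $\operatorname{avg}$ for the average over them. The numbers $T_m=\sum_im_i2^{k-i}$ are $2,6,\dots,2^k-2$. The levels of $v$ are

$$T_m+\langle m,u\rangle\pm(1+a)$$

and their negatives.

Put $d=\ell+1$ and $z_i=u_{2i}+u_{2i+1}$ for $1\le i\le d$. Let the vector $o$ consist of the differences $u_{2i}-u_{2i+1}$ and the unpaired coordinates of $u$, which include $u_1$. With $\pi(m)_i=(m_{2i}+m_{2i+1})/2$, we have

$$\langle m,u\rangle=\langle\pi(m),z\rangle+\xi_m,$$

where $\xi_m$ is a signed sum of some coordinates of $o$. Also put

$$Q=\|u\|^2=\operatorname{avg}\langle m,u\rangle^2=\|z\|^2/2+O(\|o\|^2).$$

Fix $p\in\{-1,0,1\}^d$. Averaging an even power of $\langle m,u\rangle$ over those $m$ with $\pi(m)=\pm p$ is the same as averaging over all sign vectors with $\pi(m)=p$, without the restriction on $m_1$. In the latter average, $\xi_m$ is symmetric about zero. The mean fourth power is therefore $\langle p,z\rangle^4+O(\|u\|^2\|o\|^2)$. For $p=0$, the mean square is $\|o\|^2$.

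The polynomial $\|z\|^4$ is a rational linear combination of the $z_i^4$ and the $(z_i\pm z_j)^4$. So there are rationals $\beta_m$, depending only on $k$, with

$$\operatorname{avg}\beta_m\langle m,u\rangle^4=Q^2+O(\|u\|^2\|o\|^2).\tag{10}$$

**Encoding the graph.** We use the standard device of a Sidon set. Give vertex $j$ the code $A_j=j+2nj^2\le3n^3$. The sum $A_j+A_{j'}$ determines $j+j'$ through its residue modulo $2n$. It then determines $j^2+j'^2$, and hence the multiset $\{j,j'\}$. Put

$$\zeta=\alpha/k,\qquad Q_0=\zeta^2/2,\qquad \Delta=\zeta/(3kn^3).$$

Fix a rational piecewise polynomial $\chi$ of class $C^{r+2}$, with values in $[0,1]$, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $(-1,1)$.

If $\pi(m)$ is a unit coordinate vector $e_i$ with $i\le\ell$, let $\mathcal A_m$ be the set of vertex codes. If $\pi(m)=e_i+e_{i'}$ with $i<i'\le\ell$, let $\mathcal A_m$ be the set of sums $A_j+A_{j'}$ over edges. For these $m$ define

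$$\psi_m(t)=\kappa\Delta^{r+2}\Big(1-\sum_{A\in\mathcal A_m}\chi\big(8(t/\Delta-A)\big)\Big)\ge0,$$

and put $\psi_m=0$ for all other $m$. Finally, let

$$g_m(t)=\chi\Big(\frac t{4\alpha}\Big)\Big[\beta_mt^4-2Q_0t^2+Q_0^2+\kappa\mathbf 1_{\pi(m)=0}\,t^2+\psi_m(t)\Big].$$

Since $\Delta\le\alpha$, we have $g_m''=O(\kappa+\alpha^2)$, and we choose the constants so that $|g_m''|\le1/2$. All derivatives up to order $r+2$ are bounded independently of the graph.

**The law.** Choose $m$ uniformly and output $T_m+Y_m$, where $Y_m$ is defined as follows. Start with density $1/2$ on $|y|\le\alpha$ and $1/4$ on $\alpha<|y|\le4\alpha$. Spread the remaining mass uniformly over two outer intervals of radius $\alpha$ centered at $\pm\lambda$. Choose the rational number $\lambda=1+O(\alpha)$ so that the mean absolute value is $1-Q_0/2$. Then subtract $g_m''/4$ from the density.

The subtraction preserves the total mass and the zero mean, and leaves the central density at least $1/8$. As the graph varies, these laws form a bounded $r$-regular family.

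Put

$$G_m(t)=g_m(t)+\tfrac12(|t|-\alpha)_+^2+\tfrac12(|t|-4\alpha)_+^2 .$$

The second derivative of $\mathbb E|Y_m-t|$ is twice the density, and $\int|y-t|g_m''(y)\,dy=2g_m(t)$. It follows that

$$2\,\mathbb E|Y_m-t|=2-Q_0+t^2-G_m(t)\qquad(|t|\le1/2).$$

If $v=v^0+O(\sqrt\alpha)$, then $T_m+Y_m$ is rounded to one of the two levels associated with $m$. Its squared error is $(|Y_m-\langle m,u\rangle|-1-a)^2$. Expanding and averaging gives

$$f(v)=f_0+a^2-a(Q-Q_0)+(1+a)G,\tag{11}$$

where $G=\operatorname{avg}G_m(\langle m,u\rangle)$ and $f_0=\operatorname{avg}\mathbb EY_m^2-1+Q_0$.

**Formula (11) applies at a minimizer.** A minimizer $v$ exists by Lemma 2, and we may assume $v_1\ge\dots\ge v_k\ge0$. We have $f(v)\le f(v^0)=O(\alpha)$. Each positive odd integer below $2^k$ has an outer interval of mass at least $2^{-k}$ within distance $O(\alpha)$. So it is within $O(\sqrt\alpha)$ of a level, and by symmetry the same holds for its negative.

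This accounts for all $2^k$ levels. The sorted subset sums of $v$ are therefore within $O(\sqrt\alpha)$ of $0,1,\dots,2^k-1$. If the $j$ smallest coordinates are near $1,2,\dots,2^{j-1}$, their subset sums account for $0,\dots,2^j-1$. The smallest remaining subset sum is the next coordinate, which must then be near $2^j$. By induction, $v=v^0+O(\sqrt\alpha)$.

**If there is a clique** $j_1,\dots,j_\ell$, take $a=0$, $o=0$ and $z_i=\Delta A_{j_i}$ for $i\le\ell$. Choose $z_d$ so that $\|z\|=\zeta$. Then $Q=Q_0$, all $|\langle m,u\rangle|\le\alpha$, and all the terms $\psi_m(\langle m,u\rangle)$ vanish. By (10), $G=0$, and so $f(v)=f_0$.

**If there is no clique,** we claim that at the minimizer

$$G\ge(Q-Q_0)^2+c\Delta^{r+2},\tag{12}$$

where $c>0$ does not depend on the graph. Let $t_*=\max_m|\langle m,u\rangle|=O(\sqrt\alpha)$.

Suppose first that $t_*>2\alpha$. The term $\frac12(|t|-\alpha)_+^2$ contributes at least $2^{-k}t_*^2/8$ to $G$. All possibly negative contributions are $O(t_*^4)$, and $(Q-Q_0)^2\le t_*^4$. This proves (12) when $\alpha$ is small.

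Suppose now that $t_*\le2\alpha$. Every cutoff $\chi(\langle m,u\rangle/4\alpha)$ equals $1$. By (10), for $\alpha$ small in terms of $\kappa$,

$$G\ge(Q-Q_0)^2+2^{-k-1}\kappa\|o\|^2+\operatorname{avg}\psi_m(\langle m,u\rangle).$$

This gives (12) unless $\|o\|<\Delta/(8k)$ and $\psi_m(\langle m,u\rangle)<\kappa\Delta^{r+2}$ for all $m$. In that remaining case $|\xi_m|\le\Delta/8$. So each $z_i/\Delta$ with $i\le\ell$ is within $1/4$ of a vertex code $A_{j_i}$, and each $(z_i+z_{i'})/\Delta$ is within $1/4$ of an edge sum. The integer $A_{j_i}+A_{j_{i'}}$ is then within $3/4$ of that edge sum, and hence equals it. Thus $j_1,\dots,j_\ell$ is a clique, a contradiction.

Combining (11), (12) and $1+a\ge1/2$, we get

$$f^*-f_0\ge a^2-a(Q-Q_0)+\tfrac12(Q-Q_0)^2+\tfrac c2\Delta^{r+2}\ge\tfrac c2\Delta^{r+2}.$$

This proves (9).

**From the law to an input.** For any law on $[0,2^k]$, an optimal codebook has a level within $2^k$ of this interval. Its squared distance function is therefore $O(1)$-Lipschitz there. Hence the optimal mean errors of two such laws differ by at most a constant times their Wasserstein distance $W_1$.

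The distribution function of our law is a rational piecewise polynomial with $O(n^2)$ pieces. Both it and $f_0$ can be computed in time $n^2\operatorname{polylog}n$. All constants above are computable from $k$ and $r$.

For (a), take $r=0$ and $k=2\ell+4$. Let $x_j$ be a rational number in $[0,2^k]$ within $1/N$ of the $j/N$ quantile. Then $W_1=O(1/N)$, so $\mathrm{OPT}/N$ distinguishes the two cases of (9) for some $N=O_k(n^6)$. This is a parameterized reduction from Clique, which is W[1]-hard [18].

For (b), draw $N$ truncated samples digit by digit from the distribution function, in expected time $\operatorname{polylog}N$ each. Since $W_1$ is the $L^1$ distance between distribution functions, $\mathbb EW_1=O(N^{-1/2})$. For a suitable $N=O(n^{6(r+2)})$, the value $\mathrm{OPT}/N$ distinguishes the two cases with probability at least $0.9$. Run the assumed algorithm, and stop the whole procedure after ten times its expected time bound. This decides $\ell$-Clique with probability at least $0.8$ in the stated time. ∎
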